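# On the Estimation of Peer Effects for Self-Selected Network Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for peer effects in sampled networks usually require inclusion in the sample to be unrelated to the outcome. We let each unit's participation depend on its own outcome through an unknown positive continuous function, with no instrument and no model of network formation. Outcomes follow the linear-in-means model with i.i.d. errors, whose density is unknown, positive, bounded and continuous.

We show that the endogenous peer effect $\rho$ is identified whenever the sample can contain a unit together with all its ties and all its contacts' ties, one of which leads to a unit at distance two. Reported degrees reveal when this happens. If $\rho\neq0$, the own and exogenous effects are also identified under a rank condition.

From one network containing of order $n$ such units, with finitely many covariate values and under Lipschitz and tightness conditions, we estimate $\rho$ at the rate $\min\{|\rho|+n^{-1/2},\,n^{-1/2}/|\rho|\}$. This is $n^{-1/2}$ at every fixed $\rho$ and $n^{-1/4}$ at worst. A matching lower bound holds on every graph of bounded degree, already for normal errors.

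Finally, if the network and covariates are known and units participate independently, participation may also depend on the peers' mean outcome and on the error. The whole distribution of outcomes is then identified, provided that $\rho\ne0$, the errors have an exponential moment, and every unit has another at distance two.

## 1 Introduction

Manski (1993) showed how hard it is to separate the influence of peers' outcomes from that of their characteristics. Bramoullé, Djebbari and Fortin (2009) showed that, in a fully observed network, friends of friends who are not themselves friends resolve the difficulty. For partially observed networks, one line of work reconstructs the missing ties from a formation model (Chandrasekhar and Lewis, 2011; Boucher and Houndetoungan, 2025; Sun and Zhang, 2026). Another corrects the estimates using degrees or group sizes (Davezies, D'Haultfœuille and Fougère, 2009; Rose and Yu, 2021; Marray, 2024). Our starting point is Yauck (2022), who uses reported degrees to correct an exogenous peer effect under random node sampling.

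These methods generally take sampling to be unrelated to the errors of the outcome equation. That is doubtful when the outcome is drug use, income or health, since people may agree or refuse to take part because of the outcome itself.

One remedy is to specify a participation equation, following Heckman (1979), as Gu, Li, Lin and Tang (2024) do for peer effects. Another is to find an auxiliary variable satisfying a completeness condition (D'Haultfœuille, 2010). Closest to our setting, Li, Miao, Shpitser and Tchetgen Tchetgen (2023) study independent random vectors in which each coordinate governs its own missingness. They assume completeness for identification and use parametric working models for estimation. Zhang et al. (2016) give conditions for identifying additive noise models from independent observations selected on the outcome.

This paper shows that the network itself removes the need for such devices. The conditional distribution of a unit's outcome involves both its friends and their friends. Self-selection changes that distribution by a factor involving the unit's own outcome alone, and so leaves both interactions intact. Comparing the two determines the endogenous effect (Theorem 1). A quantitative form of this comparison gives an estimator for one large network (Theorem 3), whose rate cannot be improved (Theorem 4). When the network is known, the model also supplies the completeness that is usually assumed, and participation can then depend on every variable in a unit's equation (Theorem 2).

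Section 2 describes the population and the sampling process. Section 3 presents the model and the identification results. Section 4 constructs the estimator, and Section 5 gives the lower bound. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Population and sample structures

### 2.1 The population graph

The population is a graph $G=(V,E)$ with $N$ vertices. Unit $j$ has degree $d_j$, covariate $x_j$ and outcome $y_j$. We write $k\sim j$ for adjacent units, and we measure distances in $G$.

**Assumption 1 (Population).** The graph $G$ is finite, simple and undirected, with no isolated vertex. The covariates take values in a countable set $\mathcal X\subset\mathbb R$. The distribution of $(G,x)$ is arbitrary and unknown.

This covers any fixed graph with fixed real covariates, and it allows any homophily on $x$. Let $W$ be the matrix with entries $W_{jk}=1\{k\sim j\}/d_j$, and put $\bar x=Wx$ and $\bar y=Wy$.

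### 2.2 Self-selection and recruitment graphs

The survey yields a recruitment graph $G_R=(V_R,E_R)$, which is a subgraph of $G$ and need not be induced. Let $d_j^R$ be the degree of $j$ in $G_R$. As in Yauck (2022), recruited units report their population degrees. The data consist of the outcomes $y_{V_R}$ and the *record*
$$\mathcal O=\{G_R,\ (x_j,d_j)_{j\in V_R}\}.$$

**Assumption 2 (Self-selection).** For each record $o$, with recruited set $V_R$,
$$
P(\mathcal O=o\mid G,x,y)=q(o;G,x,y_{V\setminus V_R})\prod_{j\in V_R}\pi(y_j;x_j,d_j). \tag{1}
$$
The function $q\ge0$ is arbitrary and unknown. Each $\pi(\cdot\,;x,d)$ is an unknown continuous function with values in $(0,1]$.

For example, suppose that units are invited one after another, each at most once, by any rule that depends on $G$, $x$ and earlier acceptances. An invited unit accepts with probability $\pi(y_j;x_j,d_j)$. Then (1) holds, with the invitations and refusals collected in $q$. This includes volunteer samples, snowball and respondent-driven samples with refusals, and random node sampling, for which $\pi\equiv1$.

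**Definition 1 (Cores and types).** For a unit $i$, let $K$ consist of $i$ and its neighbors, and let $U$ consist of the units within distance two of $i$. A recruited unit $i$ is a *core* if $K\subset V_R$, $d_l^R=d_l$ for all $l\in K$, and $U\ne K$. Its *type* $\tau$ is the isomorphism class of the rooted graph on $U$ formed by the ties incident to $K$, marked with the covariates on $U$.

The record determines which units are cores, what their types are, and whether two cores are within distance two. Using the record alone, we identify the set $U$ of each core with that of a fixed representative of its type. The condition $U\ne K$ says that $i$ is an end of an intransitive triad.

## 3 Model specification and identification

### 3.1 Model specification

We add an endogenous effect to the model of Yauck (2022) and drop normality.

**Assumption 3 (Outcomes).** The outcomes satisfy
$$
y_j=\beta_1x_j+\beta_2\bar x_j+\rho\,\bar y_j+\epsilon_j,\qquad |\rho|<1. \tag{2}
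$$
Given $(G,x)$, the errors are i.i.d. with an unknown density $g$ that is positive, bounded and continuous.

The intercept is absorbed in $g$. Write $\beta=(\beta_1,\beta_2)^\top$ and
$$
B=I-\rho W,\qquad \mu_j=\beta_1x_j+\beta_2\bar x_j,\qquad e_j(y)=(By)_j-\mu_j .
$$
Let $\lambda=\log g$, $\psi=\log\pi$ and $\eta=(\rho,\beta,\lambda,\psi)$. For a type $\tau$ with root $i$, define on $\mathbb R^U$
$$
\ell_{\tau,\eta}(y)=\psi(y_i;x_i,d_i)+\sum_{l\in K}\lambda(e_l(y)).
$$

The next result adapts the coding device of Besag (1974).

**Proposition 1.** *Under Assumptions 1–3, let $\mathcal I$ be a set of cores at mutual distance at least three, chosen from the record. Given $\mathcal O$, $G$, $x$ and $y_{V\setminus\mathcal I}$, the outcomes $y_i$, $i\in\mathcal I$, are independent. The conditional density at a core of type $\tau$ is proportional to $\exp\ell_{\tau,\eta}$.*

These densities involve only observed variables. They are therefore also the conditional densities given the rest of the data.

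### 3.2 Identification under self-selection

A *structure* consists of the distribution of $(G,x)$, the outcome model and the sampling mechanism. Design identification, in the sense of Yauck (2022), asks that all completions of the observed graph give the same likelihood. We use the conventional notion, which concerns only the parameter.

**Definition 2 (Identification).** Two structures are *compatible* if they give the data the same distribution. A parameter is *identified* at a structure if it has the same value at every compatible structure.

Normal errors with variance $\sigma^2$ show why identification is possible. Take a path $i\sim k\sim j$ in a tree, and let $\partial_i$ denote differentiation in $y_i$. Then
$$
\partial_i\partial_k\ell_{\tau,\eta}=\frac{\rho}{\sigma^2}\Big(\frac1{d_i}+\frac1{d_k}\Big),\qquad
\partial_i\partial_j\ell_{\tau,\eta}=-\frac{\rho^2}{\sigma^2d_k^2}. \tag{3}
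$$
Neither expression contains $\pi$, and together they determine $\rho$. We now give a quantitative version for arbitrary graphs and error densities.

For an integer $r\ge1$, let $\Phi_{\tau,r}$ be the set of smooth functions supported in $[-r,r]^U$ whose derivatives of orders $0,\dots,|U|+1$ are bounded by one. Put
$$
\delta_{\tau,r}(\eta,\tilde\eta)=\sup_{\varphi\in\Phi_{\tau,r}}\Big|\int(\partial_i\varphi)\,(\ell_{\tau,\tilde\eta}-\ell_{\tau,\eta})\,dy\Big|.
$$
This quantity is zero if $\eta$ and $\tilde\eta$ give the same conditional density at cores of type $\tau$.

Call two types *matched* if they have the same rooted graph and the same covariate at the root. Define
$$
\xi_\tau=\sum_{l\in K}B_{li}\,(x_l,\bar x_l)^\top .
$$
A set of types satisfies the *rank condition* if the differences $\xi_\tau-\xi_{\tau'}$ over its matched pairs span $\mathbb R^2$.

When $\rho\ne0$, three types suffice. Changing one covariate at distance two changes only the second coordinate of $\xi_\tau$, and changing the covariate of one neighbor changes the first.

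**Proposition 2 (Stability).** *Fix a type $\tau$, bounds $\bar\rho<1$ and $\bar\beta<\infty$, and a family $\mathcal G$ of continuous log densities that is relatively compact for locally uniform convergence. Let $\eta,\tilde\eta$ range over parameters with $|\rho|,|\tilde\rho|\le\bar\rho$, $\|\beta\|,\|\tilde\beta\|\le\bar\beta$ and $\lambda,\tilde\lambda\in\mathcal G$.*

*(i) If $\lambda$ is held fixed, or is restricted to the normal members of $\mathcal G$, there are constants $r$ and $C$ such that*
$$
|\rho|\,|\tilde\rho-\rho|\le C\delta_{\tau,r},\qquad |\tilde\rho|\le C(|\rho|+\delta_{\tau,r}).
$$

*(ii) If $\lambda$ and $\rho\neq0$ are held fixed and $\tau'$ is matched with $\tau$, there are constants $r$ and $C$ such that*
$$
|(\tilde\beta-\beta)^\top(\xi_\tau-\xi_{\tau'})|\le C(\delta_{\tau,r}+\delta_{\tau',r}).
$$

The proof removes the unknown functions by differentiating in suitable directions, as in the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973).

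**Theorem 1.** *Under Assumptions 1–3, suppose that the sample contains a core with positive probability. Then $\rho$ is identified. If also $\rho\ne0$ and the types that occur with positive probability satisfy the rank condition, then $\beta_1$ and $\beta_2$ are identified.*

The first statement needs no covariate. The restriction $\rho\ne0$ in the second is inherent in the method. With $\rho=0$ and normal errors, the conditional densities reveal $\beta_2$ only through $\beta_2/\sigma^2$.

### 3.3 Selection on peers' outcomes

Recruiters may favor contacts whose outcomes resemble their own. To allow for this, replace Assumption 2 by the requirement that, for each record $o$ and each core $i$ in it,
$$
P(\mathcal O=o\mid G,x,y)=q_{o,i}(G,x,y_{V\setminus\{i\}})\prod_{k\sim i}\chi_{o,i,k}(y_i,y_k). \tag{4}
$$
The functions $\chi_{o,i,k}$ are unknown, positive and continuous. For each $(G,x)$, the function $q_{o,i}$ is either positive or identically zero. The record may also list who invited whom.

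**Proposition 3.** *Under Assumptions 1 and 3 and condition (4), suppose that the sample contains a core with positive probability and that $g$ is not normal. Then $\rho$ is identified.*

More can be recovered when a roster gives the network and covariates, so that only outcomes are missing.

**Theorem 2.** *Let $(G,x)$ be fixed and known, and suppose that every unit has another at distance exactly two. Consider structures satisfying Assumption 3 in which, given $y$, units participate independently with probabilities $\pi_j(y_j,\bar y_j)$. The $\pi_j$ are unknown continuous functions with values in $(0,1]$, and they may differ across units.*

*If $\rho\ne0$ and $\int e^{c|s|}g(s)\,ds<\infty$ for some $c>0$, then every $\pi_j$, the distribution of $y$, and $\rho$ are identified. If the vectors $\mathbf 1,x,\bar x$ are linearly independent, so are $\beta$ and $g$.*

Given $(G,x)$, the error $\epsilon_j$ is a function of $(y_j,\bar y_j)$. Theorem 2 therefore allows selection on the outcome, the error, the peers' mean outcome and all covariates at once.

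The condition $\rho\ne0$ cannot be dropped. If $\rho=0$ and $\pi_j$ depends on $y_j$ alone, the data determine only the products $\pi_j(y_j)g(y_j-\mu_j)$. Recovery is possible because nonparticipants affect the outcomes of their participating contacts.

## 4 A selection-corrected estimator

We return to Assumption 2 and consider a sequence of structures indexed by $n\to\infty$. Each structure supplies a single sample.

**Assumption 4 (Parameter set).** The set $\mathcal X$ is finite and fixed. There are known constants $\bar\rho<1$, $\bar\beta$ and $L_1,L_2,\dots$ such that $|\rho|\le\bar\rho$, $\|\beta\|\le\bar\beta$, and the functions $\lambda$ and $\psi(\cdot\,;x,d)$ are bounded by $L_r$ and $L_r$-Lipschitz on each interval $[-r,r]$.

Let $\mathcal H$ be the set of parameters satisfying these bounds.

**Definition 3 (Frequent types).** A type $\tau$ is *frequent* if for each $\varepsilon>0$ there is an $M$ such that, for all large $n$, the following event has probability at least $1-\varepsilon$. There are at least $n/M$ cores of type $\tau$ around which all degrees and absolute outcomes, up to distance eight, are at most $M$.

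Thus $n$ is an effective sample size. The estimator does not use it, and no bound on the largest degree in the population is needed.

Enumerate the pairs $(\tau,r)$ as $a=1,2,\dots$. From the record, choose a maximal set $\mathcal I_\tau$ of cores of type $\tau$ at mutual distance at least three. Write the outcomes around a core $i$ as $(y_i,z_i)\in\mathbb R^U$. Let $\mathcal J_a$ contain the members of $\mathcal I_\tau$ for which this vector lies in $[-r,r]^U$. On that cube, define
$$
p_\eta(s\mid z)=\frac{e^{\ell_{\tau,\eta}(s,z)}}{\int_{-r}^re^{\ell_{\tau,\eta}(s',z)}ds'},\qquad
h_{\varphi,\eta}(z)=\int\partial_s\varphi(s,z)\,\ell_{\tau,\eta}(s,z)\,ds .
$$

**Step 1.** Choose weights $w=(w_i)_{i\in\mathcal J_a}$ that minimize
$$
A_a(w)=\|w\|_2+\sup_{\varphi\in\Phi_{\tau,r},\,\eta\in\mathcal H}\Big|\sum_{i\in\mathcal J_a}w_ih_{\varphi,\eta}(z_i)-\int h_{\varphi,\eta}(z)\,dz\Big|.
$$
Take the minimizer of least norm, and denote the minimum by $A_a$.

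**Step 2.** Let $\Lambda(s,t)=(s-t)/(\log s-\log t)$, with $\Lambda(s,s)=s$, and set
$$
\mathcal F_a=\big\{\partial_s\varphi/\Lambda(p_{\eta'},p_{\eta''}):\ \varphi\in\Phi_{\tau,r},\ \eta',\eta''\in\mathcal H\big\},
$$
$$
D_a(\eta)=\sup_{f\in\mathcal F_a}\Big|\sum_{i\in\mathcal J_a}w_i\Big\{f(y_i,z_i)-\int_{-r}^r f(s,z_i)\,p_\eta(s\mid z_i)\,ds\Big\}\Big|.
$$

**Step 3.** For a class $\mathcal F$, let $J(\mathcal F)=\int_0^\infty\sqrt{\log\mathcal N(u,\mathcal F)}\,du$, where $\mathcal N$ is the covering number in the supremum norm. Choose $\hat\eta\in\mathcal H$ at which
$$
\sum_{a\le|V_R|}2^{-a}\frac{D_a(\eta)}{J(\mathcal F_a)\,A_a} \tag{5}
$$
is within one of its infimum, with $0/0=0$. The criterion is continuous, so a measurable choice can be made from a countable dense subset of $\mathcal H$.

Step 1 is a form of minimax linear weighting (Donoho, 1994). Steps 2 and 3 follow the minimum distance idea of Yatracos (1985). Division by $\Lambda$ turns a difference of densities exactly into a difference of log densities, so no linearization error arises.

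Define
$$
\alpha_n(\rho)=\min\Big\{|\rho|+n^{-1/2},\ \frac{n^{-1/2}}{|\rho|}\Big\}.
$$

**Theorem 3.** *Under Assumptions 1–4, suppose that some type is frequent and that $g$ is either fixed or normal for every $n$. The other components of the structure, including $\rho$, may vary with $n$. Then*
$$
\hat\rho-\rho=O_P(\alpha_n(\rho)).
$$
*If $g$ and $\rho\ne0$ are fixed and the frequent types satisfy the rank condition, then also $\hat\beta-\beta=O_P(n^{-1/2})$.*

The estimator is not told whether the errors are normal. Its rate is $n^{-1/2}$ at each fixed $\rho$, including zero, and $\alpha_n(\rho)\le2n^{-1/4}$ for all $\rho$.

**Corollary 1.** *Under Assumptions 1–4, take any sequence of connected graphs with bounded degrees and $N\to\infty$, with any fixed covariates. Suppose that units participate independently with probabilities $\pi(y_j;x_j,d_j)$ and that all ties between participants are recorded. If $g$ is normal, or is fixed with a finite mean, then $\hat\rho-\rho=O_P(\alpha_N(\rho))$.*

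## 5 Optimality of the rate

By (3), the error scale is separated from $\rho$ through an interaction of order $\rho^2$. The next theorem shows that no other feature of the data gives a better rate, including units that are not cores.

**Theorem 4.** *Fix $\Delta$ and $0<\rho_*<\bar\rho<1$. There is a constant $c>0$ with the following property. Take any graph with $N$ vertices and degrees in $[1,\Delta]$, and any $|\rho|\le\rho_*$. Let $P_0$ be the distribution of the data when the endogenous effect is $\rho$, $\beta=0$, the errors are $N(0,1/2)$, and units participate independently with probability $1/2$.*

*There is a structure on the same graph, with normal errors and independent participation satisfying Assumption 2, whose effect $\tilde\rho$ and data distribution $P_1$ satisfy*
$$
|\tilde\rho-\rho|\ge c\,\alpha_N(\rho),\qquad \mathrm{TV}(P_0,P_1)\le\tfrac12 .
$$
*This holds even if $G$ is known. Both parameters lie in $\mathcal H$ when $L_r\ge(1+r)^2$.*

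Every estimator therefore errs by at least $c\,\alpha_N(\rho)/2$, with probability at least $1/4$, under one of the two structures. The rate in Corollary 1 is optimal on every graph sequence that it covers. For normal errors, the worst case over $\rho$ has exact order $N^{-1/4}$.

Since $P_0$ is an ordinary random sample, the bound also shows how much selection bias can go undetected in data that look randomly sampled.

## 6 Discussion

Intransitive triads are known to separate endogenous from exogenous peer effects. Under i.i.d. errors they also separate the endogenous effect from unknown selection on the outcome, and it can be estimated at the parametric rate at each fixed parameter value. Reported degrees serve to certify the neighborhoods in which the comparison can be made.

There are several limits. Independence of the errors excludes correlated effects and latent homophily. Cores are rare when degrees are large or participation is low, so the constants in Theorem 3 can be very large. The results are most relevant to close ties and surveys with good local coverage.

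The estimator establishes which rate is attainable. We have not given a limiting distribution, an efficient algorithm or numerical evidence for it. Proposition 3 and Theorem 2 concern identification only, and the corresponding rates remain open.

## Appendix

We use the following facts. For $A\subset V$, the submatrix $W_{AA}$ is conjugate, through $\mathrm{diag}(\sqrt{d_j})$, to a symmetric matrix with spectrum in $[-1,1]$. Its row sums are at most one. Hence
$$
\|B_{AA}^{-1}\|_\infty\le(1-|\rho|)^{-1},\qquad \det B_{AA}\ge(1-|\rho|)^{|A|}. \tag{6}
$$

When a root $i$ is given, $j$ denotes a fixed unit at distance two from it, $\Gamma$ is the set of common neighbors of $i$ and $j$, and $k\in\Gamma$. Tildes refer to a second parameter value.

### Proof of Proposition 1

Given $(G,x)$, the joint density of $(\mathcal O,y)$ is
$$
\det(B)\,q(o;G,x,y_{V\setminus V_R})\prod_{l\in V_R}\pi(y_l;x_l,d_l)\prod_{l\in V}g(e_l(y)). \tag{7}
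$$
The outcome of a core $i$ appears only in its own factor $\pi$ and in the factors $g(e_l)$ with $l\in K$. Their product is $\exp\ell_{\tau,\eta}$. It involves only outcomes in $U$, and $U$ contains no other member of $\mathcal I$. ∎

### Proof of Proposition 2

Derivatives are taken in the sense of distributions. Write $\ell=\ell_{\tau,\eta}$ and $\tilde\ell=\ell_{\tau,\tilde\eta}$. Let $\delta_r$ denote $\delta_{\tau,r}$ in part (i) and $\delta_{\tau,r}+\delta_{\tau',r}$ in part (ii).

A family of test functions is *bounded* if its members have a common compact support and uniformly bounded derivatives of each order. For a distribution $T$ depending on $(\eta,\tilde\eta)$, write $T\approx0$ if every bounded family admits constants $r,C$ such that $|\langle T,\varphi\rangle|\le C\delta_r$, uniformly over the family and the parameters. Write $T\approx T_1$ if $T-T_1\approx0$. For a scalar, $T\approx0$ means $|T|\le C\delta_r$.

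By definition, $\partial_i(\tilde\ell-\ell)\approx0$. By (6), $(e_K,y_{U\setminus K})$ is an affine coordinate system on $\mathbb R^U$, and the coordinate change and its inverse have uniformly bounded coefficients. The same is true of $(\tilde e_K,y_{U\setminus K})$. Since $\delta_r$ increases with $r$, we have three rules.

- **(R1)** The relation $\approx0$ is preserved by sums, bounded scalar multiples, bounded translations and derivatives along bounded vectors. If $T\approx0$ on $\mathbb R$, then $T(e_l)\approx0$ on $\mathbb R^U$.
- **(R2)** If $\sum_{l\in K}T_l(e_l)\approx0$, then $T_l'\approx0$ for every $l$. To see this, differentiate in the coordinate $e_l$ and use product test functions.
- **(R3)** If $T'\approx0$ on $\mathbb R$, then $T\approx\langle T,\kappa\rangle$ for any fixed test function $\kappa$ of integral one. Indeed, $\varphi-\kappa\int\varphi$ is the derivative of a test function, and these primitives form a bounded family when the $\varphi$ do.

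*Part (i), first inequality, $g$ not normal.* Let $u$ have entries $u_j=1$ and $u_k=\tilde\rho/d_k$, and be zero elsewhere. Let $v$ be supported on $K$ and satisfy $(\tilde Bv)_l=1\{l=k\}$ for $l\in K$.

We have $u_i=0$ and $(\tilde Bu)_k=0$. So $\partial_u$ annihilates both selection terms and $\tilde\lambda(\tilde e_k)$, while $\partial_v$ annihilates $\tilde\lambda(\tilde e_l)$ for $l\ne k$. Thus $\partial_u\partial_v\tilde\ell=0$, and
$$
\partial_i\partial_u\partial_v\ell=\sum_{l\in K}B_{li}(Bu)_l(Bv)_l\,\lambda'''(e_l)\approx0 .
$$
Applying (R2) with $l=k$ gives
$$
\rho(\tilde\rho-\rho)\,d_k^{-2}\,(Bv)_k\,\lambda''''\approx0 .
$$
The number $(Bv)_k$ is a diagonal entry of $B_{KK}\tilde B_{KK}^{-1}$. By the spectral theorem, it is an average of $(1-\rho s)/(1-\tilde\rho s)$ over points $s\in[-1,1]$. It is therefore at least $(1-\bar\rho)/2$.

Also $\lambda''''\ne0$. Otherwise $\lambda$ would be a polynomial of degree at most three, and integrability of $e^\lambda$ would make $g$ normal. Testing against a fixed function on which $\lambda''''$ is nonzero gives $\rho(\tilde\rho-\rho)\approx0$.

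*Part (i), first inequality, $g$ normal.* Put
$$
\gamma_0=\sum_{l\in\Gamma}d_l^{-2}>0,\qquad \gamma_1=\sum_{l\sim i,\ l\sim k}d_l^{-2},\qquad \gamma_2=d_i^{-1}+d_k^{-1}.
$$
Then
$$
\sum_{l\in K}B_{li}B_{lj}=\rho^2\gamma_0,\qquad \sum_{l\in K}B_{li}B_{lk}=\rho^2\gamma_1-\rho\gamma_2 .
$$
For a test function $\kappa$ of integral one, set
$$
\varphi=\det(\tilde B_{KK})\prod_{l\in K}\kappa(\tilde e_l)\prod_{l\in U\setminus K}\kappa(y_l),\qquad H=\int\kappa''\tilde\lambda .
$$
These functions $\varphi$ have integral one and form a bounded family. Hence
$$
\tilde\rho^2\gamma_0H\approx\langle\partial_i\partial_j\ell,\varphi\rangle,\qquad
(\tilde\rho^2\gamma_1-\tilde\rho\gamma_2)H\approx\langle\partial_i\partial_k\ell,\varphi\rangle. \tag{8}
$$
For normal errors, $\lambda''=-t$ is constant. Relative compactness of $\mathcal G$ keeps $t$ away from zero and infinity. Equation (8) gives $\tilde\rho^2H\approx-t\rho^2$, and then $\tilde\rho H\approx-t\rho$. Multiplying the second relation by $\tilde\rho$ and subtracting gives $\rho(\tilde\rho-\rho)\approx0$.

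*Part (i), second inequality.* Equation (8) holds for any $\lambda$. Each product $B_{li}B_{lj}$ and $B_{li}B_{lk}$ is $O(|\rho|)$, so both right sides are $O(|\rho|)$. It follows that $|\tilde\rho H|\le C(|\rho|+\delta_r)$.

By Fatou's lemma, every member of the closure of $\mathcal G$ has an integrable exponential, and so is not affine. For each member, some $\kappa$ therefore gives $H\ne0$. By compactness, finitely many choices of $\kappa$ keep $\max_\kappa|H|$ uniformly away from zero. This proves the inequality.

*Part (ii).* Part (i) gives $\tilde\rho\approx\rho$. The derivative of $\tilde\lambda(\tilde e_l)$ in $\tilde\rho$ is $-\bar y_l\,\partial_l\{\tilde\lambda(\tilde e_l)\}$, which is uniformly bounded on bounded families of test functions. We may therefore replace $\tilde\rho$ by $\rho$ in $\tilde\ell$.

Put $m_l=\mu_l-\tilde\mu_l$ and $\phi_m=\tilde\lambda(\cdot+m)-\lambda$. For each of the two types,
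$$
(\tilde\psi-\psi)'(y_i)+\sum_{l\in K}B_{li}\,\phi_{m_l}'(e_l)\approx0. \tag{9}
$$
The first term is the same for both types, because they are matched.

Differentiate (9) in $y_l$ if $l\ne i$, or in $y_k$ if $l=i$, and apply (R2). Since $\rho\ne0$, we obtain $\phi_m'''\approx0$ for every shift $m$ occurring in either type. Fix one such shift $m_0$. For any other, put $s=m-m_0$. Then
$$
\phi_m=\phi_{m_0}(\cdot+s)+\lambda(\cdot+s)-\lambda, \tag{10}
$$
so $\lambda'''(\cdot+s)\approx\lambda'''$. We claim that, for some $t>0$ depending only on $g$,
$$
\lambda'(\cdot+s)-\lambda'\approx-ts. \tag{11}
$$

Let $\mathcal P$ be the closed group of periods of $\lambda'''$. If $\mathcal P\ne\{0\}$, integrating three times shows that $\lambda$ is a polynomial of degree at most three plus a continuous $\mathcal P$-periodic function. Integrability of $e^\lambda$ forces the polynomial to be quadratic, with second derivative $-t<0$. Hence $\lambda'(\cdot+p)-\lambda'=-tp$ for $p\in\mathcal P$. If $\mathcal P=\{0\}$, this identity holds trivially with $t=1$.

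To prove (11), it now suffices to show that $\mathrm{dist}(s,\mathcal P)\approx0$. This is immediate if $\mathcal P=\mathbb R$. Otherwise $\mathcal P$ is discrete and $\lambda''''\ne0$. The smooth functions
$$
F_\kappa(s)=\langle\lambda'''(\cdot+s)-\lambda''',\kappa\rangle
$$
have $\mathcal P$ as their common zero set. For a suitable $\kappa$, the derivative $F_\kappa'(p)=\langle\lambda'''',\kappa\rangle$ is nonzero at every $p\in\mathcal P$. As $s$ ranges over a bounded set, compactness gives finitely many $\kappa$ with $\mathrm{dist}(s,\mathcal P)\le C\max_\kappa|F_\kappa(s)|\approx0$. This proves (11).

Applying (R3) twice gives $\phi_{m_0}'(e)\approx c_1+c_2e$ for some scalars $c_1,c_2$. By (10) and (11),
$$\phi_m'(e)\approx c_1+c_2(e+s)-ts .$$
Differentiating (9) in $y_j$ gives $\rho^2\gamma_0c_2\approx0$. Thus $\phi_m'\approx c_1-t(m-m_0)$.

Substitute this in (9) and subtract the relations for the two types. The selection terms and the constants cancel. Since $\sum_lB_{li}m_l=(\beta-\tilde\beta)^\top\xi_\tau$, what remains is $t(\beta-\tilde\beta)^\top(\xi_\tau-\xi_{\tau'})\approx0$. ∎

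### Proof of Theorem 1

Take two compatible structures and a record of positive probability containing a core of type $\tau$. By (7), the recruited outcomes have a positive density given that record. Proposition 1 and continuity then show that $\ell_{\tau,\tilde\eta}-\ell_{\tau,\eta}$ does not depend on $y_i$. Hence $\delta_{\tau,r}=0$ for all $r$.

Apply Proposition 2 with $\mathcal G=\{\lambda,\tilde\lambda\}$. Its first inequality gives $\tilde\rho=\rho$ if $\rho\ne0$, and its second does so if $\rho=0$. Part (ii) and the rank condition give $\tilde\beta=\beta$. ∎

### Proof of Proposition 3

The argument for Proposition 1, applied to one core, gives the same conditional log density with $\psi$ replaced by $\sum_{l\sim i}\log\chi_{o,i,l}(y_i,y_l)$. This sum does not involve $y_j$. Applying $\partial_i\partial_j$ to the conditional log densities of two compatible structures gives
$$
\rho^2\sum_{l\in\Gamma}d_l^{-2}\lambda''(e_l)=\tilde\rho^2\sum_{l\in\Gamma}d_l^{-2}\tilde\lambda''(\tilde e_l).
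$$
Neither sum vanishes identically, as product test functions like those in (8) show. So $\rho=0$ if and only if $\tilde\rho=0$.

Suppose that $\rho\ne0$. By (6), there is a vector $v$ supported on $\Gamma\cup\{j\}$ with $v_j=1$ and $(\tilde Bv)_\Gamma=0$. We have $(Wv)_\Gamma\ne0$. Otherwise $v_\Gamma=\tilde\rho(Wv)_\Gamma=0$, which would give $(Wv)_k=1/d_k\ne0$.

Differentiation along $v$ annihilates the right side of the identity and leaves
$$
\rho^2(\tilde\rho-\rho)\sum_{l\in\Gamma}d_l^{-2}(Wv)_l\,\lambda'''(e_l)=0 .
$$
As in (R2), $(\tilde\rho-\rho)\lambda''''=0$. Since $g$ is not normal, $\tilde\rho=\rho$. ∎

### Proof of Theorem 2

We use an inverse probability equation of the kind in D'Haultfœuille (2010) and Li et al. (2023), and prove that its solution is unique.

Fix a unit $i$. Let $p_U$ be the density of $y_U$ restricted to the event $U\subset V_R$. Integrating out the other outcomes gives
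$$
p_U(y_U)=\Psi(y_{U\setminus\{i\}})\prod_{l\in K}\pi_l(y_l,\bar y_l)\,g(e_l),
$$
where $0<\Psi<\infty$. The density of $y_{U\setminus\{i\}}$ restricted to the event $U\setminus\{i\}\subset V_R$ is $\int p_U/\pi_i\,dy_i$. The data determine both densities. A compatible structure therefore satisfies, almost everywhere,
$$
\int\frac{p_U}{\pi_i}\,dy_i=\int\frac{p_U}{\tilde\pi_i}\,dy_i .
$$

Fix all coordinates except $s=y_i$ and $t=y_j$. The factors indexed by $\Gamma$ depend on $(s,t)$ only through $s+t$. Call their product $F_2(s+t)$. The factors indexed by $K\setminus\Gamma$ do not depend on $t$. Call their product $F_1(s)$. Neither $\pi_i$ nor $\tilde\pi_i$ depends on $t$. For almost every choice of the fixed coordinates, cancelling $\Psi$ gives
$$
\int\frac{F_1}{\pi_i}(s)\,F_2(s+t)\,ds=\int\frac{F_1}{\tilde\pi_i}(s)\,F_2(s+t)\,ds\quad\text{for almost all }t. \tag{12}
$$

The function $F_1/\pi_i$ is bounded by a multiple of a translate of $g$, so it is integrable. Also $0<F_2(u)\le Cg(c'-\rho u/d_k)$ for some $c'$. Since $\rho\ne0$, the function $F_2$ has an exponential moment. Integrating (12) in $t$ shows that $F_1/\tilde\pi_i$ is integrable as well.

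The Fourier transform of $F_2$ is real analytic and nonzero at the origin, so its zeros are isolated. Taking Fourier transforms in (12) gives $F_1/\pi_i=F_1/\tilde\pi_i$ almost everywhere. By continuity, $\pi_i=\tilde\pi_i$.

Thus every participation function is identified. Dividing the density of $y$ on the event $V_R=V$ by $\prod_l\pi_l$ identifies the distribution of $y$. Theorem 1, applied to a census, identifies $\rho$.

The distribution of $(By)_l$ is then known for each $l$, so $g(\cdot-\mu_l)=\tilde g(\cdot-\tilde\mu_l)$. A density has no nonzero period, and hence $\mu_l-\tilde\mu_l$ is constant in $l$. Linear independence of $\mathbf 1,x,\bar x$ gives $\tilde\beta=\beta$ and $\tilde g=g$. ∎

### Proof of Theorem 3

We use two standard results (van der Vaart and Wellner, 1996, Theorem 2.7.1 and Corollary 2.2.8).

First, a class of functions on a cube in $\mathbb R^m$ with uniformly bounded derivatives up to order $m$ satisfies $\log\mathcal N(u,\cdot)\le C/u$. So does a uniformly bounded, uniformly Lipschitz class on an interval.

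Second, let $0\in\mathcal F$, and let $\zeta_i$ be independent centered processes on $\mathcal F$ with $\zeta_i(0)=0$ and $|\zeta_i(f)-\zeta_i(f')|\le2b_i\|f-f'\|_\infty$. The inequalities of Hoeffding and Dudley give, for a universal constant $c_0$,
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\zeta_i(f)\Big|\le c_0\|b\|_2\,J(\mathcal F). \tag{13}
$$

Fix $a=(\tau,r)$. The first result bounds the entropies of $\{\partial_s\varphi\}$ and $\{\ell_{\tau,\eta}\}$ on $[-r,r]^U$ by $C/u$. The densities $p_\eta$ are uniformly bounded above and away from zero, and they depend on $\ell_{\tau,\eta}$ in a Lipschitz way. Hence $\mathcal F_a$ and $\{h_{\varphi,\eta}\}$ both have finite $J$.

*The fitted parameter.* Let $\eta$ be the true value. Condition on $\mathcal O$, the outcomes outside $\mathcal I_\tau$, and the set $\mathcal J_a$. This fixes the $z_i$, the weights and $A_a$. By Proposition 1, the $y_i$ with $i\in\mathcal J_a$ are then independent with densities $p_\eta(\cdot\mid z_i)$.

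By (13), the conditional mean of $D_a(\eta)$ is at most $c_0J(\mathcal F_a)A_a$. So the criterion (5) has expectation at most $c_0$ at $\eta$, and it is $O_P(1)$ at $\hat\eta$. Since $|V_R|\to\infty$ in probability,
$$
D_a(\eta)+D_a(\hat\eta)=O_P(1)\,A_a
$$
for each fixed $a$.

For $\varphi\in\Phi_{\tau,r}$, take $f=\partial_s\varphi/\Lambda(p_{\hat\eta},p_\eta)\in\mathcal F_a$. Because $\int\partial_s\varphi\,ds=0$, the normalizing constants cancel in
$$
\int f\,(p_{\hat\eta}-p_\eta)\,ds=\int\partial_s\varphi\,(\log p_{\hat\eta}-\log p_\eta)\,ds=h_{\varphi,\hat\eta}-h_{\varphi,\eta}.
$$
Evaluate this identity at the $z_i$, sum with the weights $w_i$, and use the definition of $A_a$. The result is
$$
\delta_{\tau,r}(\eta,\hat\eta)\le D_a(\eta)+D_a(\hat\eta)+2A_a=O_P(1)\,A_a. \tag{14}
$$

*The weights.* We show that $A_a=O_P(n^{-1/2})$ when $\tau$ is frequent. Since $A_a$ is a minimum, it suffices to exhibit good weights, and these may depend on unobserved quantities.

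Fix $\varepsilon$, and take an integer $M\ge2$ as in Definition 3. Let $\mathcal I'$ contain the members of $\mathcal I_\tau$ around which all degrees up to distance six are at most $M$. Greedy coloring, based only on $G$ and $\mathcal O$, splits $\mathcal I'$ into at most $M^7$ classes whose members are at mutual distance at least seven.

Fix a class. Condition on $G$, $x$, $\mathcal O$ and all outcomes outside the sets $U$ of its members. By (7), the vectors $(y_i,z_i)$ in the class are independent, with densities
$$
p_i^*\ \propto\ \prod_{\mathrm{dist}(l,i)\le2}\pi(y_l;x_l,d_l)\prod_{\mathrm{dist}(l,i)\le3}g(e_l).
$$
The normalizing integral is uniformly bounded above. To see this, bound $\pi$ by one and the factors at distance three by $\|g\|_\infty$, and then use (6) with $A=U$.

Let $\mathcal I''$ contain the members of the class for which all outcomes at distances three and four are bounded by $M$ in absolute value. The conditioning determines this set. For $i\in\mathcal I''$, Assumption 4 gives $p_i^*\ge c>0$ on $[-r,r]^U$, with $c$ independent of $n$. Set
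$$
w_i^*=\frac{1\{(y_i,z_i)\in[-r,r]^U\}}{2r\,|\mathcal I''|\,p_i^*(y_i,z_i)}\quad\text{for }i\in\mathcal I'',
$$
and set the other weights to zero. Then $|w_i^*|\le C/|\mathcal I''|$, and $w_i^*h_{\varphi,\eta'}(z_i)$ has conditional mean $|\mathcal I''|^{-1}\int h_{\varphi,\eta'}$. By (13), the conditional mean of $A_a(w^*)$ is at most $C|\mathcal I''|^{-1/2}$.

By maximality, each core counted in Definition 3 is within distance two of a member of $\mathcal I_\tau$. That member satisfies the degree and outcome bounds up to distance six, and it accounts for at most $|U|$ cores. On the event of Definition 3, some class therefore has $|\mathcal I''|\ge n/(|U|M^8)$. Markov's inequality and a union bound over the classes give
$$
P(A_a>Tn^{-1/2})\le\varepsilon+C_M/T
$$
for all large $n$, as required.

By (14), $\delta_{\tau,r}(\eta,\hat\eta)=O_P(n^{-1/2})$ for every frequent type and every $r$. The log densities in $\mathcal H$ form a relatively compact family by the Arzelà–Ascoli theorem. Both conclusions now follow from Proposition 2. ∎

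### Proof of Corollary 1

Let $\Delta$ bound the degrees. When $N>\Delta+1$, connectedness implies that every unit would be a core in a census. Only finitely many types are possible. Any subsequence therefore has a further subsequence along which a fixed type $\tau$ is the census type of at least $cN$ units. It suffices to show that $\tau$ is frequent along it, with $n=N$.

By (6), $\mathbb E|y_l|$ is uniformly bounded. The expected number of units with an absolute outcome above $M$ within distance eight is thus at most $CN/M$. For a large integer $M\ge\Delta$, with probability at least $1-\varepsilon/2$, at least $cN/2$ units of census type $\tau$ have no such outcome nearby.

A fixed fraction of these units can be chosen with disjoint sets $U$. Given $y$, they become cores independently, each with probability at least $e^{-|U|L_M}$. Chebyshev's inequality gives the event of Definition 3, after $M$ is enlarged. ∎

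### Proof of Theorem 4

Constants depend only on $\Delta$, $\rho_*$ and $\bar\rho$. Let $S_j=1\{j\in V_R\}$. With $(G,x)$ known, the data are a function of $(S,y_{V_R})$, so it suffices to treat this pair as observed.

We use three standard facts:

1. The score of the observed data is the conditional mean of the score of $(S,y)$.
2. Along a smooth path with Fisher information $\mathsf I_t$, the total variation distance between the endpoints is at most $\frac12\int\sqrt{\mathsf I_t}\,dt$.
3. A normal vector with covariance $\Sigma$ satisfies the Poincaré inequality $\mathrm{Var}\,F\le\|\Sigma\|_2\,\mathbb E\|\nabla F\|^2$.

Below, $\|\mathrm{Cov}(y)\|_2\le C$, because $\|B^{-1}\|_2\le\sqrt\Delta/(1-\bar\rho)$.

*Case $|\rho|\le N^{-1/2}$.* Vary $\rho$ alone. The score of $(S,y)$ is a constant plus a quadratic form in $y$ whose matrix has bounded norm. The information is therefore at most $CN$. Moving $\rho$ by $c_1N^{-1/2}$, with $c_1$ small, proves the claim, since $\alpha_N(\rho)\le2N^{-1/2}$.

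*Case $|\rho|>N^{-1/2}$.* Let $g_t$ be the $N(0,1/t)$ density. For $t\in[2-c_1,2]$, use errors with density $g_t$ and set
$$
\rho_t=\frac{2\rho}{t},\qquad \pi_t(s)=\frac{g_2(s)}{2g_t(s)}=(2t)^{-1/2}e^{-(2-t)s^2/2}.
$$
Take $c_1\le1$ small enough that $|\rho_t|\le\bar\rho$. Then $\pi_t\le2^{-1/2}$, and $t=2$ gives $P_0$. The density of $(S,y)$ is
$$
\det(I-\rho_tW)\prod_{S_j=1}\frac{g_2(y_j)}2\prod_{S_j=0}\Big(g_t-\frac{g_2}2\Big)(y_j)\ \exp\Big(2\rho\,y^\top Wy-\frac{2\rho^2}{t}\|Wy\|^2\Big).
$$
Up to an additive constant, its score in $t$ is
$$
\sum_j(1-S_j)\frac{1/t-y_j^2}{2\{1-\pi_t(y_j)\}}+\frac{\rho_t^2}{2}\|Wy\|^2. \tag{15}
$$

Given all other outcomes, $y_j$ is normal with some mean $m_j$ and variance $\sigma_j^2$. The precision matrix of $y$ is $t(I-\rho_tW)^\top(I-\rho_tW)$. It follows that $|1/t-\sigma_j^2|\le C\rho^2$, and that $m_j$ is a linear combination of outcomes within distance two, with coefficients $O(|\rho|)$.

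On the event $S_j=0$, the observed data are a function of $(S,y_{V\setminus\{j\}})$. We may therefore replace the $j$th summand of (15) by its conditional mean given these variables, without changing the observed score. This conditional mean is $(1-S_j)Z_j$, where
$$
Z_j=\frac{1/t-\sigma_j^2-m_j^2}{2\{1-\bar\pi_j(m_j)\}},\qquad \bar\pi_j(m)=\int\pi_t(m+\sigma_js)\,g_1(s)\,ds .
$$
The functions $\pi_t$ and $\bar\pi_j$ are at most $2^{-1/2}$ and have bounded derivatives. Hence $Z_j$, $\{1-\pi_t(y_j)\}Z_j$ and their first partial derivatives are bounded in absolute value by
$$
C\rho^2\Big(1+\sum_{\mathrm{dist}(l,j)\le2}y_l^2\Big).
$$
Each depends only on outcomes within distance two of $j$.

The observed information is at most the variance of the modified score. Since the $S_j$ are independent given $y$, conditioning on $y$ gives
$$
\mathsf I_t\le\sum_j\mathbb EZ_j^2+\mathrm{Var}\Big[\sum_j\{1-\pi_t(y_j)\}Z_j+\frac{\rho_t^2}2\|Wy\|^2\Big]\le CN\rho^4 .
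$$
The last step uses the Poincaré inequality. Each partial derivative of the bracket has a bounded number of terms, each with second moment $O(\rho^4)$.

Take $t=2-c_1\min\{1,N^{-1/2}\rho^{-2}\}$. The total variation distance from $P_0$ is at most $Cc_1$, which is at most $1/2$ for small $c_1$. Moreover,
$$
|\rho_t-\rho|=|\rho|\,\frac{2-t}{t}\ge\frac{c_1}2\min\Big\{|\rho|,\frac{N^{-1/2}}{|\rho|}\Big\}\ge\frac{c_1}4\,\alpha_N(\rho).
$$
Finally, $\log g_t$ and $\log\pi_t$ are bounded by $(1+r)^2$ and are $(1+r)^2$-Lipschitz on $[-r,r]$. ∎

## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192–236.

Boucher, V. and Houndetoungan, A. (2025). Estimating peer effects using partial network data. arXiv:2509.08145.

Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150, 41–55.

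Chandrasekhar, A. and Lewis, R. (2011). Econometrics of sampled networks. Working paper.

Davezies, L., D'Haultfœuille, X. and Fougère, D. (2009). Identification of peer effects using group size variation. *Econometrics Journal* 12, 397–413.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gu, X., Li, H., Lin, Z. and Tang, X. (2024). Peer effects with sample selection: an application in online job training. SSRN 4252140.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79. arXiv:2207.08535.

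Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60, 531–542.

Marray, K. (2024). Estimating spillover effects from sampled connections. arXiv:2410.17154.

Rose, C. and Yu, L. (2021). Peer effects with miss-specified peer groups. arXiv:2104.10365.

Sun, G. and Zhang, W. (2026). Flexible imputation of incomplete network data. arXiv:2604.03171.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.

Yauck, M. (2022). On the estimation of peer effects for sampled networks. arXiv:2208.09102.

Zhang, K., Zhang, J., Huang, B., Schölkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*.
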